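# On the numbers of rules and consequents needed for approximation by belief rule based systems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Belief rule base; Evidential reasoning; Universal approximation; Approximation rate; Saturation

## Abstract

The universal approximation theorem for belief rule based (BRB) systems does not say how large an accurate system must be. We study the worst-case uniform error for functions of Hölder smoothness $s$ on $[0,1]^M$, using $K$ rules and $N$ consequent elements. The beliefs of each rule sum to one, utilities are unrestricted, and antecedents may omit attributes or be repeated. Once $N$ exceeds a constant depending on $s$ and $M$, we construct systems with error $O(K^{-s}+(KN)^{-s/M})$. If also $N\ge\log K$, this order is optimal for equal attribute weights, and it is optimal for arbitrary attribute weights when $N\le K^{M-1}$. For the usual rule base, with one rule for each combination of referential values, the optimal order is only $K^{-\min(s,1)/M}$ for every $N\ge2^{M+1}$. Finally, $M(m+1)$ distinct single-attribute rules with $(2m+1)^M+1$ consequent elements approximate any continuous function to within its modulus of continuity at $1/m$.

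## 1. Introduction

A belief rule based (BRB) system attaches a distribution of belief to the conclusion of each IF–THEN rule and combines the activated rules by evidential reasoning (ER) [12]. Chen, Yang, Xu and Yang [4] gave the basic approximation theorem for these systems: their outputs are dense in the continuous functions on a compact set. They left open how to build a system of prescribed accuracy, and how many rules it needs. They also identified the exponential growth of single-layer rule bases as a difficulty.

Later work changed the model. Ke et al. [5] replaced ER by weighted averaging and retained universal approximation. Chang et al. [3] studied disjunctive rules. Cao et al. [2], whose work is the closest to ours, introduced a BRB with single-attribute rules and established its universal approximation property. Outside the BRB setting, error bounds are known for fuzzy systems [13]. Rule counts polynomial in the dimension, at a fixed resolution per variable, have been obtained by composing several rule bases [10,8]. We know of no matching upper and lower error bounds for ER inference.

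This leaves two questions.

1. What accuracy can a single-layer BRB system reach with $K$ rules and $N$ consequent elements?
2. Does the usual rule base, containing every combination of referential values, reach that accuracy?

Theorem 1 addresses the first question for rule bases whose antecedents may omit attributes or be repeated. With equal attribute weights and no limit on $N$, it shows that order $\varepsilon^{-1/s}$ rules are necessary and sufficient for error $\varepsilon$ on functions of smoothness $s$. This exponent does not depend on the number $M$ of inputs. Theorem 2 gives an explicit bound for every continuous function without repeating any antecedent. Theorem 3 answers the second question: the usual rule base needs order $\varepsilon^{-M/\min(s,1)}$ rules, however large $N$ is.

Section 2 fixes the model. Section 3 examines what ER inference can and cannot produce. The theorems are stated and proved in Section 4 and illustrated in Section 5. Section 6 discusses their limits.

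## 2. Description of the systems

### 2.1. Rule bases

Let $U=[0,1]^M$. Attribute $x_i$ has a weight $\delta_i>0$ and referential values $0=A_{i,1}<\dots<A_{i,J_i}=1$. The matching degree $\alpha_{i,j}(x_i)$ is the piecewise linear function equal to $1$ at $A_{i,j}$ and to $0$ at the other referential values. An interval between consecutive referential values is a *gap*, and a product of $M$ gaps is a *local region*.

Rule $k$ has a weight $\theta_k>0$, a nonempty attribute set $I_k$, and the form

$$\text{IF }\bigwedge_{i\in I_k}\big(x_i\text{ is }A_{i,j(i,k)}\big)\quad\text{THEN }\{(D_n,\beta_{n,k}):1\le n\le N\},$$

where $\beta_{n,k}\ge0$ and $\sum_n\beta_{n,k}=1$. The consequent element $D_n$ has utility $u_n\in\mathbb R$. As in [4, Eq. (2)], $I_k$ may be a proper subset of the attributes. We do not require different rules to have different antecedents.

A *grid system* is one in which every rule uses all the attributes and each of the $\prod_iJ_i$ possible antecedents occurs exactly once.

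### 2.2. Inference by evidential reasoning

We use the inference formulas of [4, Eqs. (4), (14), (15)]. The activation weights are

$$w_k=\frac{v_k}{V},\qquad v_k=\theta_k\prod_{i\in I_k}\alpha_{i,j(i,k)}(x_i)^{\delta_i/\max_{l\in I_k}\delta_l},\qquad V=\sum_kv_k,\tag{1}$$

and $V$ must be positive on $U$. Put

$$\Pi_n=\prod_k(1-w_k+w_k\beta_{n,k}),\qquad \Pi_0=\prod_k(1-w_k),\qquad\chi_n=\Pi_n-\Pi_0.$$

The output is

$$f=\frac PQ,\qquad P=\sum_{n=1}^Nu_n\chi_n,\qquad Q=\sum_{n=1}^N\chi_n.\tag{2}$$

Expanding over nonempty sets $Z$ of rules gives

$$\chi_n=\sum_{Z\ne\emptyset}\ \prod_{k\in Z}w_k\beta_{n,k}\prod_{k\notin Z}(1-w_k).\tag{3}$$

Since $\sum_n\prod_{k\in Z}\beta_{n,k}\le1$, with equality for singletons, we have $0<Q\le1$. Adding a consequent element that receives no belief does not change $f$.

### 2.3. Measures of accuracy

Write $\|\cdot\|$ for the supremum norm on $U$, and let

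$$\omega(g,h)=\max\{|g(x)-g(y)|:|x-y|_\infty\le h\}.$$

For $s>0$ put $r=\lceil s\rceil-1$. The class $H^s$ consists of the $g\in C^r(U)$ whose partial derivatives of orders $0,\dots,r$ are bounded by $1$, and whose derivatives of order $r$ are Hölder continuous with exponent $s-r$ and constant $1$. Define

$$E(K,N)=\sup_{g\in H^s}\ \inf_f\|g-f\|,$$

where $f$ ranges over systems with at most $K$ rules and at most $N$ consequent elements. Define $E_{\rm eq}$ in the same way using systems with equal attribute weights, and $E_{\rm grid}$ using grid systems. All parameters, including the referential values, may depend on $g$.

Unless stated otherwise, the positive constants $c$, $C$ and those implicit in $\asymp$ depend only on $M$ and $s$.

## 3. Approximation mechanisms of BRB systems

### 3.1. Behaviour on local regions

Consider an edge of a local region of a grid system, with relative coordinate $t\in[0,1]$. Only the two rules at its ends are active. Their activation weights are $1-w$ and $w$, where

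$$w=\frac{\rho t^\delta}{(1-t)^\delta+\rho t^\delta}\tag{4}$$

for some $\rho>0$ and $0<\delta\le1$. If their beliefs are $\beta_n$ and $\beta_n'$, then

$$\begin{aligned}\chi_n&=\beta_n(1-w)^2+\beta_n\beta'_nw(1-w)+\beta'_nw^2,\\ Q&=(1-w)^2+b\,w(1-w)+w^2,\end{aligned}\tag{5}$$

with $0\le b\le1$. In particular, $Q\ge1/2$ on the edge.

**Lemma 1 (Oscillation property).** *In each of the following cases there is an axis-parallel segment in $U$, of length $h$, on which $f$ is either constant or takes no value more than $d$ times.*

1. *The system has equal attribute weights and at most $K$ rules. Here $d$ is an integer with $1\le d\le2Kh$.*
2. *The system is a grid system with at most $K$ rules. Here $d=2$ and $h\ge K^{-1/M}$.*

**Proof.** (1) Assign each rule to one attribute in its antecedent, and let $K_i$ rules be assigned to $x_i$. For a gap $\Gamma$ of $x_i$, let $d_i(\Gamma)$ count those among them whose referential value for $x_i$ is an endpoint of $\Gamma$. Then $\sum_\Gamma d_i(\Gamma)\le2K_i$ and $\sum_\Gamma|\Gamma|=1$. Hence some gap $\Gamma_i$ satisfies $d_i(\Gamma_i)\le2K_i|\Gamma_i|$.

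Put $h=\max_i|\Gamma_i|$. The number $d$ of rules active somewhere on $\prod_i\Gamma_i$ satisfies

$$1\le d\le\sum_id_i(\Gamma_i)\le2Kh.$$

On a longest edge of this region every $v_k$ is affine, because all exponents in (1) equal $1$. For each constant $a$, the function $V^d(P-aQ)$ is therefore a polynomial of degree at most $d$ on that edge.

(2) Some $J_i$ is at most $K^{1/M}$, so some edge has length at least $K^{-1/M}$. On it, $w$ is strictly increasing by (4), and $P-aQ$ has degree at most two in $w$ by (5). ∎

**Lemma 2 (Saturation property).** *There is an absolute constant $C_*$ with the following property. If a grid system approximates $g(x)=x_1+\dots+x_M$ with uniform error $\varepsilon$, then every gap of every attribute has length at most $C_*\varepsilon$.*

**Proof.** All constants in this proof are absolute. We use the fact that the coefficients of a polynomial of degree at most four are bounded by a constant times its maximum modulus on $[0,1]$.

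For a constant $g_0$ and $h>0$, write

$$F=\frac{f-g_0}{h}=\frac{\hat P}{Q},\qquad \hat P=\frac{P-g_0Q}{h}.$$

Suppose $|F-t|\le1/12$ on an edge. Then $\hat P$ is a quadratic in $w$ bounded by $2$ on $[0,1]$, so (5) gives $|dF/dw|\le C$. For $1/3\le t\le2/3$, the value of $F$ differs from both endpoint values by at least $1/6$. Thus, for some $c_1>0$,

$$c_1\le w(t)\le1-c_1\qquad(1/3\le t\le2/3).\tag{6}$$

*Step 1: an attribute of largest weight.* Say this is $x_1$. Take an edge in this direction, of length $h$, and let $g_0$ be the value of $g$ at its start. Then $|F-t|\le\varepsilon'=\varepsilon/h$. We show that $\varepsilon'\ge c$, and may assume $\varepsilon'\le1/12$.

Here $\delta=1$. By (4) and (6) at $t=1/2$, we have $c_1\le\rho\le1/c_1$. With $X=w$ and $Y=1-w$, Eq. (4) reads $t=X/(X+\rho Y)$. Use (5) to regard $\hat P$ and $Q$ as quadratic forms in $(X,Y)$, and consider the cubic form

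$$R=(X+\rho Y)\hat P-XQ.$$

On the segment $X+Y=1$, $X,Y\ge0$, it equals $(X+\rho Y)Q\,(F-t)$, so it is bounded there by $\varepsilon'/c_1$. Its coefficients, and hence $R(-\rho,1)$, are $O(\varepsilon')$. However,

$$R(-\rho,1)=\rho(\rho^2-b\rho+1)\ge3c_1/4.$$

So every gap of $x_1$ has length at most $C_1\varepsilon$.

*Step 2: any other attribute.* Take a gap of length $h$ of an attribute $x_i$, $i\ne1$, with relative coordinate $t$. Together with a gap of $x_1$, it spans a two-dimensional face of a local region. Let $g_0$ be the least value of $g$ on this face. By Step 1,

$$|F-t|\le\varepsilon'=(1+C_1)\varepsilon/h$$

on the whole face. Again assume $\varepsilon'\le1/12$.

Fix $t\in\{1/3,2/3\}$. Let $a$ and $a'$ be the values of $w(t)$ on the two edges of the face in direction $i$. Both satisfy (6). As $x_1$ crosses its gap, the four activation weights are

$$(1-\lambda)(1-a),\quad(1-\lambda)a,\quad\lambda(1-a'),\quad\lambda a',$$

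where $\lambda$ runs over $[0,1]$.

By (2), $\hat P$ and $Q$ are polynomials of degree at most one in each of these four weights. Let $P_*$ and $Q_*$ be their coefficients of the product of all four. These numbers do not depend on $t$. Numbering the four rules $1,\dots,4$, we have

$$Q_*=\sum_n\Big(\prod_{k=1}^4(1-\beta_{n,k})-1\Big)\le-\sum_n\beta_{n,1}=-1.$$

Now $\hat P-tQ$ is a polynomial of degree at most four in $\lambda$, bounded by $\varepsilon'$ on $[0,1]$. Its coefficient of $\lambda^4$ is

$$(P_*-tQ_*)\,a(1-a)\,a'(1-a').$$

Hence $|P_*-tQ_*|\le C\varepsilon'$ for both values of $t$. Subtraction gives $1/3\le2C\varepsilon'$, as required. ∎

**Remark 1.** The normalisation of the exponents in (1) is used in Lemma 2. With one input and an unnormalised exponent $1/2$, two rules reproduce $g(x)=x$ exactly; compare [4, Example 1].

### 3.2. Reproduction of splines

For $m\ge1$ let $\phi_0,\dots,\phi_m$ be the matching degrees of the referential values $j/m$. For $\mathbf j\in\{0,\dots,m\}^M$ put $\Phi_{\mathbf j}(x)=\prod_i\phi_{j_i}(x_i)$. Define

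$$z=\sum_{j\text{ odd}}\phi_j,\qquad z_i=z(x_i).$$

The function $z$ maps each gap affinely onto $[0,1]$. At any point at most one $\phi_j$ of each parity is nonzero, with value $z$ for odd $j$ and $1-z$ for even $j$.

Let $\mathcal S_{m,p}$ be the $M$-fold tensor product of the space of continuous functions on $[0,1]$ that are polynomials of degree at most $p$ on each gap.

**Lemma 3.** *Let $p\ge1$. Every $S\in\mathcal S_{m,p}$ can be written as*

$$S(x)=\sum_{\mathbf j}\Phi_{\mathbf j}(x)\,T_{\mathbf j}(z_1,\dots,z_M),$$

*where each $T_{\mathbf j}$ is a polynomial of degree at most $p-1$ in each variable.*

**Proof.** By taking tensor products, it suffices to treat $M=1$. Put $T_0=S(0)$, and suppose that $T_0,\dots,T_j$ give the identity on $[0,j/m]$. On the next gap, $S-\phi_jT_j(z)$ has degree at most $p$ and vanishes at $j/m$. It therefore equals $\phi_{j+1}T_{j+1}(z)$ for some $T_{j+1}$ of degree at most $p-1$. The new term vanishes on $[0,j/m]$, which completes the induction. ∎

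**Lemma 4 (Reproduction property).** *Let $m,p\ge1$. Every $S\in\mathcal S_{m,p}$ is a uniform limit of outputs of systems with equal attribute weights and*

$$K=(m+1)^M+(m+1)+Mp\lceil m/2\rceil,\qquad N=4(p+1)^M.\tag{7}$$

**Proof.** Take $T_{\mathbf j}$ from Lemma 3. Index the consequent elements by $(\gamma,e,\pm)$, where $\gamma\in\{0,\dots,p\}^M$ and $e\in\{0,1\}$. For small $\eta,\tau>0$, give them utilities $\pm1/(2\tau\eta)$. Use three families of rules.

* **Carrier rules.** For $0\le j\le m$, take the antecedent "$x_1$ is $j/m$" with weight $1$. It gives belief $\kappa=2/N$ to each element with $e\equiv j\pmod 2$.
* **Degree rules.** For $1\le i\le M$, $1\le\ell\le p$ and odd $j\le m$, take the antecedent "$x_i$ is $j/m$" with weight $\eta$. It divides its belief equally among the elements with $\gamma_i\ge\ell$. Call the common share $\kappa_\ell>0$.
* **Coefficient rules.** For each $\mathbf j$, take the antecedent "$x_i$ is $j_i/m$ for all $i$" with weight $\eta$. It gives belief $1/N\pm\tau c_{\gamma,e,\mathbf j}$ to $(\gamma,e,\pm)$.

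The numbers $c_{\gamma,e,\mathbf j}$ will depend on $\eta$ but not on $\tau$, so the beliefs are admissible for small $\tau$. The counts in (7) are immediate, and $V=1+\eta+\eta p\sum_iz_i$.

*Choice of coefficients.* Put

$$G_0(z)=(1-z)\big(z+\kappa(1-z)\big),\qquad G_1(z)=z(1-z+\kappa z).$$

The roots of $G_0$ are $1$ and $-\kappa/(1-\kappa)$, and those of $G_1$ are $0$ and $1/(1-\kappa)$. The two quadratics are thus coprime. Hence there are polynomials $a_0,a_1$ of degree at most one with

$$a_0G_0+a_1G_1=z^2+(1-z)^2.\tag{8}$$

The polynomials

$$B_\gamma(y)=\prod_{i=1}^M\prod_{\ell=1}^{\gamma_i}(1+\eta\kappa_\ell y_i)$$

form a basis of the polynomials of degree at most $p$ in each variable. Define the coefficients by

$$\sum_\gamma c_{\gamma,e,\mathbf j}B_\gamma(y)=a_e(y_1)T_{\mathbf j}(y).\tag{9}$$

*The limit $\tau\to0$.* For a degree rule or a coefficient rule,

$$1-w_k+w_k\beta=(1-w_k)\Big(1+\beta\frac{v_k}{V-v_k}\Big).$$

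Set $y_i=z_i/(V-\eta z_i)$ and $\psi_{\mathbf j}=\Phi_{\mathbf j}/(V-\eta\Phi_{\mathbf j})$. Let $W$ be the product of $1-w_k$ over these two families. Let $G_e^\eta$ be the factor that the carrier rules contribute to $\Pi_{\gamma,e,\pm}$. Then

$$\Pi_{\gamma,e,\pm}=W\,G_e^\eta\,B_\gamma(y)\prod_{\mathbf j}\Big(1+\frac{\eta\psi_{\mathbf j}}N\pm\tau\eta\,c_{\gamma,e,\mathbf j}\psi_{\mathbf j}\Big).$$

The utilities sum to zero, so $\Pi_0$ cancels from $P$, and $P$ is a sum of central difference quotients in $\tau$. Fix $\eta$ and let $\tau\to0$. By (9), $P$ converges uniformly to

$$P_\eta=W\prod_{\mathbf j}\Big(1+\frac{\eta\psi_{\mathbf j}}N\Big)\cdot\sum_{e}G_e^\eta a_e(y_1)\cdot\sum_{\mathbf j}\frac{\psi_{\mathbf j}T_{\mathbf j}(y)}{1+\eta\psi_{\mathbf j}/N}.$$

Also $Q$ converges uniformly to its value $Q_\eta>0$ at $\tau=0$. Neither $P_\eta$ nor $Q_\eta$ involves the numbers $c_{\gamma,e,\mathbf j}$.

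*The limit $\eta\to0$.* Uniformly on $U$, we have $W\to1$, $y_i\to z_i$, $\psi_{\mathbf j}\to\Phi_{\mathbf j}$, $B_\gamma(y)\to1$ and $G_e^\eta\to G_e(z_1)$. By (8) and Lemma 3,

$$P_\eta\to\big(z_1^2+(1-z_1)^2\big)S.$$

Since $\Pi_0\to z_1(1-z_1)$,

$$Q_\eta\to\frac N2\sum_e\big(G_e(z_1)-z_1(1-z_1)\big)=z_1^2+(1-z_1)^2\ge\tfrac12.$$

Choosing first $\eta$ and then $\tau$ small makes $\|f-S\|$ as small as desired. ∎

## 4. Approximation rates of BRB systems

**Theorem 1 (Rate theorem).** *Let $M\ge1$, $s>0$, $K\ge2$ and $N_0=4(\lceil s\rceil+1)^M$. The systems of Section 2 satisfy the following bounds.*

*(a) If $N\ge N_0$, then $E(K,N)\le E_{\rm eq}(K,N)\le C\big(K^{-s}+(KN)^{-s/M}\big)$.*

*(b) For every $N\ge1$, $E_{\rm eq}(K,N)\ge cK^{-s}$.*

*(c) For every $N\ge1$, $E(K,N)\ge c\big(K(N+\log K)\big)^{-s/M}$.*

*Consequently, if $N\ge\max(N_0,\log K)$, then*

$$E_{\rm eq}(K,N)\asymp K^{-s}+(KN)^{-s/M}.\tag{10}$$

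*If in addition $N\le K^{M-1}$, then $E(K,N)\asymp(KN)^{-s/M}$.*

**Theorem 2 (Single-attribute rules).** *Let $g\in C(U)$ and $m\ge1$. Use each of the $M(m+1)$ antecedents "$x_i$ is $j/m$" once, with all rule and attribute weights equal to $1$. There are beliefs and utilities on $(2m+1)^M+1$ consequent elements for which*

$$\|g-f\|\le\omega(g,1/m).$$

**Theorem 3 (Grid systems).** *For $s>0$, $K\ge2^M$ and $N\ge2^{M+1}$,*

$$E_{\rm grid}(K,N)\asymp K^{-\min(s,1)/M}.$$

*The lower bound holds for every $N\ge1$.*

Theorem 2 implies the universal approximation theorem of [4]: extend a continuous function from a compact set to a surrounding box, and rescale.

The two terms in (10) have a simple interpretation. A system contains about $KN$ belief degrees, which accounts for the second term. The first reflects the limit on oscillation in Lemma 1, which extra consequent elements cannot remove.

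The proofs use two classical results.

**Theorem 4 (Jackson's theorem on the cube [9]).** *For $g\in H^s$ and $p\ge1$, there is a polynomial of degree at most $p-1$ in each variable within $Cp^{-s}$ of $g$ on $U$.*

**Theorem 5 (Warren [11], with a weakened constant).** *Let $L\ge q$. The complement in $\mathbb R^q$ of the zero sets of $L$ real polynomials of degree at most $\Delta$, where $\Delta\ge1$, has at most $(8\mathrm e\Delta L/q)^q$ connected components.*

We need a version of Theorem 5 for two blocks of variables. More general multi-degree bounds are due to Basu and Rizzie [1]. A short derivation suffices here.

**Lemma 5.** *Consider $L$ polynomials in $(\zeta,\xi)\in\mathbb R^{q_1}\times\mathbb R^{q_2}$, of degree at most $d$ in $\zeta$ and at most $\Delta$ in $\xi$, where $d$ and $\Delta$ are positive integers. If $L\ge q=q_1+q_2$, they realise at most*

$$\Delta^{q_2}\big(16\mathrm e(d+1)L/q\big)^q$$

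*sign vectors in $\{-1,1\}^L$.*

**Proof.** Choose one point realising each sign vector, and choose $R$ so that $|\zeta_j|<R$ at all these points. Let $\mathcal T$ be the Chebyshev polynomial of degree $\Delta$. Substitute $\zeta_j=2R\,\mathcal T(y_j)$ and adjoin the $q_1$ polynomials $1-4\mathcal T(y_j)^2$. This gives at most $2L$ polynomials of degree at most $(d+1)\Delta$.

The set $\{|\mathcal T|<1/2\}$ consists of $\Delta$ disjoint open intervals, each mapped onto $(-1/2,1/2)$. Each original sign vector is therefore realised with $y$ in each of $\Delta^{q_1}$ boxes. Different pairs of a sign vector and a box give different components. Apply Theorem 5 and divide by $\Delta^{q_1}$. ∎

**Proof of Theorem 1(a).** Put $p_0=\lceil s\rceil$. We first show that, for $g\in H^s$, $m\ge1$ and $p\ge p_0$,

$$\operatorname{dist}(g,\mathcal S_{m,p})\le C(mp)^{-s}.\tag{11}$$

On the support of $\Phi_{\mathbf j}$, subtract from $g$ its Taylor polynomial of degree $p_0-1$ at $\mathbf j/m$. After this box is rescaled to $U$, the remainder lies in $Cm^{-s}H^s$. Theorem 4 then gives a polynomial $g_{\mathbf j}$, of degree at most $p-1$ in each variable, within $C(mp)^{-s}$ of $g$ on the box. The $\Phi_{\mathbf j}$ are nonnegative and sum to one, so $\sum_{\mathbf j}\Phi_{\mathbf j}g_{\mathbf j}\in\mathcal S_{m,p}$ proves (11).

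Let $A=4+2Mp_0$. If $K<A^M$, the zero function, which needs only two rules, gives the bound. Otherwise take

$$m=\lfloor K^{1/M}/A\rfloor,\qquad p=\min\big\{\lfloor(N/4)^{1/M}\rfloor-1,\ p_0\lceil K^{1-1/M}\rceil\big\}.$$

Then $m\ge1$, $p\ge p_0$ and $4(p+1)^M\le N$. The number of rules in (7) is at most

$$2(2m)^M+Mpm\le\frac{4K}A+\frac{2Mp_0K}A=K.$$

Moreover $mp\ge c\min\{(KN)^{1/M},K\}$. Lemma 4 and (11) complete the proof. ∎

**Proof of Theorem 1(b).** For a sufficiently small $c_0=c_0(M,s)>0$ and every integer $\nu\ge1$, the function

$$g_\nu(x)=c_0\nu^{-s}\sum_{i=1}^M\cos(\pi\nu x_i)\tag{12}$$

belongs to $H^s$. On a segment of length $h$ in direction $i$, it equals $a+c_0\nu^{-s}\cos(\pi\nu x_i)$ for a constant $a$. If $\|f-g_\nu\|<c_0\nu^{-s}$, then $f-a$ has strictly alternating signs at $\lfloor\nu h\rfloor$ points of the segment.

Take $\nu=6K$ and the segment of Lemma 1(1). Then $\nu h\ge3d\ge d+2$. So $f$ would be nonconstant there and take the value $a$ at least $d+1$ times, which is impossible. Thus $E_{\rm eq}(K,N)\ge c_0(6K)^{-s}$. ∎

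**Proof of Theorem 1(c).** For $M=1$ this follows from (b), so let $M\ge2$. For a large constant $\Lambda$, to be chosen depending only on $M$, put

$$\nu=\Big\lceil\big(\Lambda K(N+\log K)\big)^{1/M}\Big\rceil,\qquad L=\nu^M.$$

Call $(l-\frac12)/\nu$, for $1\le l\le\nu$, the *test coordinates*. They generate $L$ *test points* in $U$.

Place disjoint rescaled copies of a smooth bump around the test points. For small $c=c(M,s)$, every choice of values $\pm c\nu^{-s}$ at these points is then attained by a member of $H^s$. If $E(K,N)<c\nu^{-s}$, the numerators $P$ must therefore realise all $2^L$ sign vectors at the test points. We show that they realise fewer.

*Types.* For each attribute, at most $2\nu$ referential values have positive matching degree at some test coordinate. Label these in increasing order. Rules that use any other referential value are inactive at every test point and can be ignored.

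The *type* of a system records two things:

* the label, or pair of consecutive labels, matched by each test coordinate of each attribute;
* the number $d_a$ of rules having each labelled antecedent $a$.

There are at most $(2\nu+1)^M\le3^ML$ labelled antecedents. Hence the number of types is at most

$$(4\nu)^{M\nu}\binom{3^ML+K}{K}.\tag{13}$$

*Variables for a fixed type.* The type determines which antecedents are active at a test point $x$, and there are at most $3^M-1$ of them.

Let $\xi$ list the total rule weight $\Theta_a$ of each antecedent in use. Let it also list the numbers $\alpha_{i,j}(t)^{\delta_i/\max_{l\in I}\delta_l}$, for each attribute $i$, test coordinate $t$, matched value $j$ and attribute set $I\ni i$. This requires at most

$$q_2=K+M2^M\nu$$

variables. At $x$, a rule with an active antecedent $a$ has $v_k=\theta_k\alpha_a$, where $\alpha_a$ is a monomial of degree at most $M$ in $\xi$. Thus $V=\sum_{a\text{ active}}\Theta_a\alpha_a$ has degree at most $M+1$ in $\xi$.

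Put $\beta_{0,k}=0$. For $0\le n\le N$, group the rules having antecedent $a$:

$$R_{n,a}=\prod_{k\text{ with antecedent }a}\big(V-\theta_k(1-\beta_{n,k})\alpha_a\big)=V^{d_a}+\sum_{l=1}^{d_a}\zeta_{n,a,l}\,\alpha_a^lV^{d_a-l}.$$

The coefficients $\zeta_{n,a,l}$ do not depend on $x$. Let $\zeta$ list them together with the utilities. This requires at most $(N+1)K+N\le q_1=3KN$ variables. Add unused variables so that the two blocks have exactly $q_1$ and $q_2$ entries.

If $d(x)$ rules are active at $x$, then

$$V^{d(x)}P(x)=\sum_{n=1}^Nu_n\Big(\prod_{a\text{ active}}R_{n,a}-\prod_{a\text{ active}}R_{0,a}\Big).$$

This polynomial has the sign of $P(x)$. Its degree is at most $3^M$ in $\zeta$ and at most $\Delta=(M+1)K$ in $\xi$. Treating all the variables as independent can only increase the number of sign vectors.

*Counting.* Let $q=q_1+q_2$. Since $M\ge2$ and $\nu\ge\Lambda^{1/M}$, each of

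$$\frac{KN}L,\qquad\frac{K\log K}L,\qquad\frac{\nu\log(4\nu)}L,\qquad\frac qL$$

tends to zero as $\Lambda\to\infty$, uniformly in $K$ and $N$. Also $\log K\le M\log\nu$.

By (13) and Lemma 5, for large $\Lambda$ the logarithm of the total number of sign vectors, divided by $L$, is at most

$$\frac{M\nu\log(4\nu)}L+\frac KL\log\frac{\mathrm e(3^ML+K)}K+\frac{q_2\log\Delta}L+\frac qL\log\frac{16\mathrm e(3^M+1)L}q.$$

All four terms tend to zero uniformly. For large $\Lambda$ their sum is less than $\log2$. Hence $E(K,N)\ge c\nu^{-s}$, which is (c).

The final assertions of the theorem follow from (a)–(c), since $K^{-s}\le(KN)^{-s/M}$ when $N\le K^{M-1}$. ∎

**Remark 2.** Suppose that no antecedent occurs more than $\mu$ times, where $\mu\le K$. Then $d(x)\le3^M\mu$, so the same proof with $\Delta=(M+1)3^M\mu$ replaces $\log K$ by $\log\mu$ in (c). The systems of Lemma 4 have $\mu\le p+2\le N$. Thus (10) holds for every $N\ge N_0$ among systems that use no antecedent more than $N$ times.

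**Proof of Theorem 2.** Here $K=M(m+1)$ and $w_{(i,j)}=\phi_j(x_i)/M$. We first show that the numerator can be any member of $\mathcal S_{m,2}$, a space of dimension $d=(2m+1)^M$.

In one variable, the nonzero products of one or more distinct matching degrees are the $\phi_j$ and the $\phi_j\phi_{j+1}$. They form a basis of the continuous piecewise quadratics. Since $\sum_j\phi_j=1$, the products $\prod_{k\in Z}w_k$ with $Z\ne\emptyset$ span exactly $\mathcal S_{m,2}$.

For $b\in\mathbb R^K$ define

$$\begin{aligned}\chi[b]&=\prod_k(1-w_k+w_kb_k)-\prod_k(1-w_k)\\&=\sum_{Z\ne\emptyset}\Big(\prod_{k\in Z}(b_k-1)-(-1)^{|Z|}\Big)\prod_{k\in Z}w_k.\end{aligned}$$

The coefficients in this sum are linearly independent polynomials in $b$, because their leading monomials differ. A linear functional on $\mathcal S_{m,2}$ that annihilates $\chi[b]$ for all $b\in(0,1/d)^K$ must therefore be zero. So we can choose $b^1,\dots,b^d$ in this open cube such that the $\chi[b^n]$ form a basis.

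Set $\beta_{n,k}=b_k^n$ for $n\le d$. Give the remaining belief of every rule to one further element of utility zero. By varying $u_1,\dots,u_d$, we can make $P$ any member of $\mathcal S_{m,2}$ without changing $Q$.

Next we expand $Q$. For a fixed attribute $i$ and element $n$, put $a_j=1-(1-\beta_{n,(i,j)})/M\ge0$. Checking on each gap shows that the factor of $\Pi_n$ belonging to this attribute is

$$\prod_j\big(1-(1-a_j)\phi_j\big)=\sum_{j=0}^ma_j\phi_j^2+\sum_{j=0}^{m-1}(1+a_ja_{j+1})\phi_j\phi_{j+1}.$$

These coefficients are nonnegative and nondecreasing in the beliefs, and $\Pi_0$ corresponds to zero beliefs. Let $\Psi_l$ run over the tensor products of the functions $\phi_j^2$ and $\phi_j\phi_{j+1}$. Each $\Pi_n-\Pi_0$ is then a nonnegative combination of the $\Psi_l$. Hence

$$Q=\sum_l\lambda_l\Psi_l,\qquad\lambda_l\ge0.$$

Choose $x^l\in U$ within distance $1/m$, in the maximum norm, of every point of the support of $\Psi_l$. Choose the utilities so that $P=\sum_l\lambda_lg(x^l)\Psi_l$. Then $f(x)$ is a convex combination of values $g(x^l)$ with $|x^l-x|_\infty\le1/m$. ∎

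**Proof of Theorem 3.** For the upper bound, put $m=\lfloor K^{1/M}\rfloor-1\ge K^{1/M}/3$ and use the referential values $j/m$. For each parity vector in $\{0,1\}^M$, introduce two consequent elements with utilities $\min g$ and $\max g$. The rule at $\mathbf j/m$ divides its belief between the two elements belonging to $\mathbf j\bmod2$, so that its expected utility is $g(\mathbf j/m)$.

Simultaneously active rules have different parity vectors, so only singletons contribute to (3). It follows that $f(x)$ is a convex combination of the values of $g$ at the active rule points. Thus

$$\|f-g\|\le\omega(g,1/m)\le Mm^{-\min(s,1)}\qquad(g\in H^s).\tag{14}$$

For the lower bound with $s\le1$, use (12) with $\nu=\lceil4K^{1/M}\rceil$. An error below $c_0\nu^{-s}$ would give four strict alternations on the segment of Lemma 1(2), which is impossible.

For $s>1$, the function $(x_1+\dots+x_M)/M$ belongs to $H^s$. Some gap has length at least $K^{-1/M}$. After the utilities are multiplied by $M$, Lemma 2 shows that the error is at least $K^{-1/M}/(MC_*)$. ∎

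**Remark 3.** The argument in [4] rests on closure under sums and products. This property fails within the class of grid systems. For $M=1$, the function $x^2/(x^2+(1-x)^2)$ is a grid output, but by (4) and (5) its square is not. The first inequality in (14) holds for every continuous $g$, so it proves the density of grid systems directly.

**Remark 4.** Several general techniques used above are known. Extracting polynomials by difference quotients in the parameters is familiar from neural networks [7]. Estimate (11) is a partition of unity argument as in [6]. Deriving approximation lower bounds by counting sign vectors goes back to Warren [11].

## 5. A numerical illustration

Table 1 evaluates (7) for three inputs and $mp=120$. For $s\le2$, all three designs have the same error bound (11). The number of rules falls by a factor of more than 700, while $KN$ changes by a factor of less than three.

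**Table 1.** Sizes of the systems in Lemma 4 for $M=3$.

| $m$ | $p$ | Rules $K$ | Consequent elements $N$ |
|---|---|---|---|
| 60 | 2 | 227,222 | 108 |
| 20 | 6 | 9,462 | 1,372 |
| 4 | 30 | 310 | 119,164 |

The same exchange occurs without repeated antecedents. Take $M=10$, $g\in H^1$ and a target error of $0.1$. The grid construction in (14) uses $11^{10}$ rules and $2048$ consequent elements. Theorem 2 uses $110$ rules and $21^{10}+1$ consequent elements.

## 6. Conclusion and discussion

The density theorem for BRB systems has been strengthened to error rates, with matching lower bounds in the ranges stated in Theorems 1 and 3. Three conclusions follow for small worst-case error $\varepsilon$ on $H^s$.

1. With equal attribute weights, partial and repeated antecedents, and unrestricted $N$, the least number of rules has order $\varepsilon^{-1/s}$ in every fixed dimension.
2. The cost of dimension remains in the table of belief degrees. For arbitrary attribute weights, $K(N+\log K)\ge c\,\varepsilon^{-M/s}$ is necessary.
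3. Grid systems gain nothing in order from smoothness beyond $s=1$. Even $x_1+\dots+x_M$ requires order $\varepsilon^{-M}$ rules.

The following matters are not settled here.

1. With unrestricted repetition, a logarithmic gap remains for $N_0\le N<\log K$. The optimal rate for general rule bases is also not determined for $N<N_0$, or for unequal attribute weights when $N$ is much larger than $K^{M-1}$.
2. Lemma 4 uses very large utilities, and Theorem 2 gives no bound on them. Rates for general rule bases with bounded utilities require further work.
3. The lower bounds concern single-layer systems in which the beliefs of each rule sum to one. Incomplete beliefs and hierarchical systems are not covered.
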